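# How Many Features Does Sparse Factorization Need to Predict a Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prediction of a graph from linear features by global minimization of a factorized objective with penalty $\|U\|_1+\|V\|_1$. Take bipartite graphs on $n+n$ nodes made of at most $r$ disjoint stars with $b\le r/2$ leaves each, and put $k=rb$. Suppose that the features are known exactly and that the factors have the same number of columns for all these graphs. We show that the best feature map then needs $r\sqrt k$ features, up to powers of $\log n$. The convex $\ell_1$ plus trace norm penalty needs only $O(k\log n)$. The lower bound covers every linear feature map and also rules out approximate recovery. A two-sided Gaussian sketch attains it. We also construct a weighted graph of rank $r$ with $O(n)$ edges that the factorized objective cannot identify exactly from fewer than order $nr$ features, for any feature map and any number of columns.

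## 1. Introduction

An evolving graph can be predicted by forecasting a vector of linear features $\omega(A_{T+1})\in\mathbb R^d$ and looking for a structured matrix with those features. Richard, Savalle and Vayatis (2012) proposed two objectives for this task. The convex objective $\mathcal L$ penalizes the $\ell_1$ norm and the trace norm, and comes with an oracle inequality. The non-convex objective $\mathcal J$ writes the matrix as $UV^\top$ and penalizes $\|U\|_1+\|V\|_1$. It performed better in their experiments but has no guarantee. They asked how $\omega$ should be chosen, and how the solutions of the two problems are related.

Earlier work gives reasons to expect an advantage for $\mathcal J$. With Gaussian features, combinations of convex penalties do not beat the best single penalty in order of magnitude (Oymak et al., 2012). Suitably initialized factorization methods can reach nearly the number of degrees of freedom (Lee et al., 2013). The closest result is that of Maly (2021), who obtains near-optimal approximate recovery for global minimizers after adding Frobenius penalties to $\|U\|_1+\|V\|_1$. Bach et al. (2008) show that penalizing the *squared* $\ell_1$ norms of the columns, with unlimited width, gives back the entrywise $\ell_1$ norm. We know of no earlier lower bound for the penalty of $\mathcal J$ that holds for all feature maps and exceeds the sparsity of the graph polynomially.

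We prove such bounds on two families of graphs. Both have sparse factorizations, so the loss comes from the penalty itself.

1. **Forests of stars.** Each active user buys one of at most $r$ products, and each product sold has $b$ buyers. Under the assumptions in the abstract, the optimal number of features for $\mathcal J$ is $r\sqrt k$ up to logarithms. For matchings with $r=n$, this is $n^{3/2}$, against $n\log n$ for the convex penalty.

2. **A weighted star with loops.** Here the penalty forces the fill-in of Gaussian elimination in the worst order. Exact identification needs order $nr$ features, as many as with the rank constraint alone.

## 2. Formulation of the problem

Let $\omega(X)=(\langle\Omega_1,X\rangle,\dots,\langle\Omega_d,X\rangle)$ with $d\ge1$. The norm $\|\cdot\|_1$ is entrywise. For $U,V\in\mathbb R^{n\times w}$, we call $w$ the *width* and write $\operatorname{pen}(U,V)=\|U\|_1+\|V\|_1$. The objective of Richard et al. is
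$$
\mathcal J(U,V,W)=\tfrac1d\|\mathbf X_{T-1}W-\mathbf X_T\|_F^2+\kappa\|W\|_1+\tfrac1d\|W^\top\omega(A_T)-\omega(UV^\top)\|_2^2+\gamma\operatorname{pen}(U,V),
$$
where $\mathbf X_{T-1}$ and $\mathbf X_T$ stack the past features.

We mostly consider the ideal case in which $W$ is fixed to the true autoregressive matrix $W_0$ and there is no noise. With $S=A_{T+1}$, the problem becomes
$$
\min_{U,V\in\mathbb R^{n\times w}}\ \tfrac1d\|\omega(S)-\omega(UV^\top)\|_2^2+\gamma\operatorname{pen}(U,V).\tag{1}
$$
By $\gamma=0$ we mean the limiting problem: minimize $\operatorname{pen}(U,V)$ subject to $\omega(UV^\top)=\omega(S)$. An *output* is the product $\widehat S=UV^\top$ of a global minimizer.

Let $\mathcal G(m,b)$ be the set of matrices in $\{0,1\}^{n\times n}$ with $m$ nonzero rows, $b$ ones in each such row, and at most a single one in each column. These matrices have rank $m$ and $mb$ edges. Throughout,
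$$
r\ge2,\qquad 1\le b\le r,\qquad k=rb\le n .
$$
The letters $c$ and $C$ denote positive absolute constants whose values may change.

The convex benchmark is standard. With $d\ge Ck\log n$ independent Gaussian features, with high probability every $H\in\ker\omega$ has at most a fifth of its $\ell_1$ norm on any $k$ entries (Foucart and Rauhut, 2013). Since $\|H\|_*\le\|H\|_1$, every $S$ with at most $k$ nonzero entries then satisfies
$$
\|S+H\|_1+\beta\|S+H\|_*\ \ge\ \|S\|_1+\beta\|S\|_*+(\tfrac35-\beta)\|H\|_1 .
$$
So the convex penalty recovers all such $S$ exactly, for every $0\le\beta\le1/2$.

## 3. Lower bounds

The first result allows an arbitrary feature map. All proofs are in the appendix.

**Proposition 1.** *Let $\omega$ be any linear map with*
$$
d\le c\,\frac{r\sqrt k}{(\log r)^{9/2}} .
$$
*For at least $90\%$ of the graphs $S\in\mathcal G(r,b)$, every output of (1), for every $\gamma\ge0$ and every width $w\ge1.1r+1$, satisfies*
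$$
\|\widehat S-S\|_F^2\ \ge\ 0.9\,\|S\|_F^2.\tag{2}
$$

The output is therefore hardly better than the empty graph. In particular, suppose that $r/b$ exceeds a suitable power of $\log n$. At these widths, a restricted isometry assumption on $O(k)$-sparse matrices cannot give $\mathcal J$ an error bound that vanishes with the noise and the regularization.

Proposition 1 also holds when $W$ is estimated jointly from a noise-free sequence, provided that $\gamma>0$ and $\kappa\|W_0\|_1\le\gamma\sqrt{rk}/20$.

Independent Gaussian features do worse, and they do so at every width.

**Proposition 2.** *Fix $S\in\mathcal G(r,b)$, and let the $\Omega_i$ have independent standard Gaussian entries. If*
$$
d\le c\,\min\{r^2k,\ (r^2kn^2)^{1/3}\},
$$
*then with probability at least $0.9$ every output of (1), for every $\gamma\ge0$ and every width, satisfies (2).*

For exact identification of weighted graphs, even a feature map designed for the target does not help.

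**Proposition 3.** *For $2\le r\le n$ there is a nonnegative $n\times n$ matrix $S$ of rank $r$ with the following properties.*

1. *It has at most $3n$ nonzero entries, and a factorization of width $r$ with at most $4n$ nonzero entries in total.*
2. *If $d<(r-1)(n-2)/2$, then $S$ is never the only output. This holds for every $\omega$ and every width, both for (1) with $\gamma\ge0$ and for the full objective $\mathcal J$ with $\gamma>0$ and arbitrary data.*

The order $nr$ is optimal. Indeed, $4nr$ generic features separate all matrices of rank at most $r$ (Eldar et al., 2012), so (1) then succeeds with $w=r$ and $\gamma=0$. The convex penalty recovers the same $S$ from $O(n\log n)$ features.

## 4. A matching feature map

Proposition 1 is attained, up to logarithms, by a two-sided sketch. Dasarathy et al. (2013) studied sketches of this form for convex $\ell_1$ recovery.

**Proposition 4.** *Let $q=\lceil Cr^{3/4}b^{1/4}\log^3n\rceil$, and let $B_1,B_2\in\mathbb R^{n\times q}$ have independent $N(0,1/q)$ entries. Put $\omega(X)=B_1^\top XB_2$, so that $d=q^2$. With probability at least $1-e^{-cq}$, for all $m\le r$, $S\in\mathcal G(m,b)$ and $w\ge m$, the only output of (1) at $\gamma=0$ is $S$.*

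Let $d^\star$ be the least $d$ for which some feature map and some fixed width make $S$ the only output at $\gamma=0$, for every $S\in\bigcup_{m\le r}\mathcal G(m,b)$.

**Corollary.** *If $r\ge4$ and $b\le r/2$, then*
$$
c\,\frac{r\sqrt k}{(\log r)^{9/2}}\ \le\ d^\star\ \le\ C\,r\sqrt k\,\log^6n .
$$

The upper bound is Proposition 4. For the lower bound, the width must be at least $r$, so Proposition 1 applies to the graphs with $\lfloor r/2\rfloor$ stars.

When $n\ge r^2k$, Proposition 2 shows that independent Gaussian features need at least about the square of this optimal number.

## 5. Discussion

On forests of stars, the penalty of $\mathcal J$ costs a factor $\sqrt{r/b}$ over the convex benchmark, up to logarithms, even with the best features. The reason is that a rank-one term of $\ell_1$ norm $a$ is charged only $2\sqrt a$. A few heavy rows and columns can then reproduce the features more cheaply than the true graph.

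Our results concern global minimizers, so they do not contradict the experiments of Richard et al., which use a local method. Two questions remain open.

1. *Width equal to the rank.* Propositions 2 and 3 cover every width, but Proposition 1 needs $w\ge1.1r+1$. Does it hold when the width is tuned to the exact rank of each graph?

2. *Logarithmic factors.* What are the correct logarithms in $d^\star$? We have not optimized them.

## Appendix A. Preliminary tools

Singular values $\sigma_t(X)$ are listed in decreasing order and extended by zeros. We use Weyl's inequality $\sigma_{s+t-1}(X+Y)\le\sigma_s(X)+\sigma_t(Y)$.

A rank-one matrix of $\ell_1$ norm $a$ can be written as $uv^\top$ with $\|u\|_1+\|v\|_1=2\sqrt a$, and with no smaller value. Put
$$
\rho(X)=\sum_i\|X_{i\cdot}\|_1^{1/2},\qquad \rho'(X)=\sum_j\|X_{\cdot j}\|_1^{1/2}.
$$
Both functions are subadditive. Factorizing $X$ row by row has penalty $2\rho(X)$, and factorizing it column by column has penalty $2\rho'(X)$. If $X$ has at most $j$ nonzero rows, then $\rho(X)\le\sqrt{j\|X\|_1}$.

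We will repeatedly use the following comparison. If $(U',V')$ has width at most $w$ and $\omega(U'V'^\top)=\omega(S)$, then every minimizer $(U,V)$ of (1) satisfies
$$
\operatorname{pen}(U,V)\le\operatorname{pen}(U',V').\tag{3}
$$

**Lemma 1 (Truncated trace norm).** *The function $\psi(X)=\sum_t\min\{\sigma_t(X),1\}$ is subadditive, and $\psi(X)\le\min\{\operatorname{rank}X,\|X\|_1\}$.*

*Proof.* This is classical. Weyl's inequality gives $\psi(L+E)\le\operatorname{rank}L+\|E\|_*$, and splitting the singular values of $X$ at $1$ gives equality. Thus $\psi(X)=\min_{X=L+E}(\operatorname{rank}L+\|E\|_*)$. Both claims follow, using $\|X\|_*\le\|X\|_1$. ∎

**Definition (Compressions associated with $S$).** Let $S\in\mathcal G(m,b)$ have nonzero rows $I$. A *signing* is an $m\times n$ matrix $Z$ obtained from $S_{I\cdot}$ by changing the signs of some entries. Put
$$
X^Z=X_{I\cdot}Z^\top/b\in\mathbb R^{m\times m},
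$$
and write $\bar X$ when $Z=S_{I\cdot}$. The rows of $Z$ have disjoint supports of size $b$. Hence
$$
\bar S=I_m,\qquad \sigma_t(X^Z)\le\sigma_t(X)/\sqrt b,\qquad \|X^Z\|_1\le\|X\|_1/b.\tag{4}
$$
For $X=UV^\top=\sum_iu_iv_i^\top$, put $a_i=(\|u_i\|_1\|v_i\|_1/b)^{1/2}$. Then
$$
\sum_ia_i\le\frac{\operatorname{pen}(U,V)}{2\sqrt b},\qquad \psi(\bar X)\le\sum_i\min\{a_i^2,1\}\le\sum_i\min\{a_i,1\}.\tag{5}
$$

**Lemma 2 (Cheap factorizations are far from $S$).** *If $S\in\mathcal G(r,b)$ and $(U,V)$ has width $w$, then*
$$
\|UV^\top-S\|_F^2\ge\Big(1-\min\Big\{\frac{2w}r,\frac{\operatorname{pen}(U,V)}{\sqrt{rk}}\Big\}\Big)\|S\|_F^2 .
$$

*Proof.* Let $X=UV^\top$. By (4) and $\operatorname{tr}\bar X\le\|\bar X\|_*$,
$$
\|X-S\|_F^2/b\ \ge\ \|\bar X-I_r\|_F^2\ \ge\ \sum_{t\le r}(1-\sigma_t(\bar X))^2\ \ge\ r-2\psi(\bar X).
$$
Apply (5) and $\|S\|_F^2=rb$. ∎

**Lemma 3 (Splitting).** *For positive semidefinite $Q,Q'$ there are orthogonal projections $F,F'$ with $F+F'=I$ and*
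$$
\operatorname{tr}(FQ^2F)+\operatorname{tr}(F'Q'^2F')\le\operatorname{tr}(QQ').
$$

*Proof.* We use the projection familiar from quantum hypothesis testing (Audenaert et al., 2007). Let $F$ project onto the negative eigenspaces of $Q^2-Q'^2$. The left side then equals
$$
\tfrac12\big(\operatorname{tr}Q^2+\operatorname{tr}Q'^2-\|Q^2-Q'^2\|_*\big).
$$
The inequality of Powers and Størmer (1970) states that $\|Q^2-Q'^2\|_*\ge\|Q-Q'\|_F^2$, which gives the claim. ∎

**Lemma 4 (Gaussian singular values).** *If $G$ is a standard Gaussian $a\times a'$ matrix with $a\le a'$, then $\sigma_{\lceil a/64\rceil}(G)\ge\sqrt{a'}/4$ with probability at least $1-e^{-aa'/32}$.*

*Proof.* This is a standard concentration argument. Let $f(G)$ be the Frobenius distance from $G$ to the matrices of rank less than $a/64$. The function $f$ is $1$-Lipschitz, and $f(G)\ge\|G\|_F-\sqrt{a/64}\,\|G\|_{op}$.

Since $\mathbb E\|G\|_F\ge\sqrt{2aa'/\pi}$ and $\mathbb E\|G\|_{op}\le2\sqrt{a'}$, we have $\mathbb Ef\ge\sqrt{aa'}/2$. Gaussian concentration gives $f\ge\sqrt{aa'}/4$ with the stated probability. Finally, $f\le\sqrt a\,\sigma_{\lceil a/64\rceil}(G)$. ∎

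## Appendix B. Proofs

### B.1. Proof of Proposition 1

The main step shows that arbitrary features can typically be matched by cheap rows and columns. It plays the role of the $\ell_1$-quotient property in compressed sensing (Wojtaszczyk, 2010), but assumes nothing about the features.

View $\mathbb R^{r\times k}$ as a Euclidean space, and let $P$ be an orthogonal projection on it of rank at most $d$. Define
$$
\varphi(z)=\min\{\rho(X)+\rho'(X'):\ P(X+X')=Pz\}.
$$
Then $\varphi$ is subadditive, $\varphi(z)=\varphi(Pz)$, and $\varphi\le\min\{\rho,\rho'\}$. Call a positive semidefinite operator $M$ a *majorant* if $\varphi(z)^4\le\langle z,Mz\rangle$ for all $z$.

**Lemma 5 (Interpolation).** *Let $h=\lceil\log_2(rk)\rceil+1$. There is a majorant with $\operatorname{tr}M\le Ch^9\,rk\,d^2$.*

*Proof.* The operator $r^3kI$ is a majorant, since $\rho(z)^4\le r^2\|z\|_1^2\le r^3k\|z\|_F^2$. Given a majorant $M$ of trace $x>0$, we construct another of trace at most $x/2+Ch^9rkd^2$. Iterating this construction proves the lemma.

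*Step 1: grouping the cells.* Let $t_l=2^{-l}x$ for $0\le l<h$. Put a cell $e\in[r]\times[k]$ in the class $K_l$ with the largest $l$ such that $M_{ee}\le t_l$. Every class except the last has $M_{ee}>t_l/2$, and $t_{h-1}\le x/(rk)$. Hence $\sum_l|K_l|t_l\le3x$, and
$$
\sum_l|K_l|\sum_{e\in K_l}M_{ee}^2\ \le\ \sum_l(|K_l|t_l)^2\ \le\ 9x^2.\tag{6}
$$

*Step 2: sampling rows or columns.* Fix a class $K$. Let $\Pi_i$ project onto its cells in row $i$, and let $\Pi'_j$ project onto its cells in column $j$. On $\mathbb R^K$ define
$$
R=\sum_i\Pi_iM\Pi_i,\qquad R'=\sum_j\Pi'_jM\Pi'_j .
$$
Let $y\ne0$ be supported on $K$. Form $Y$ by keeping each row of $y$ independently with probability $p$, and dividing the kept rows by $p$. With $\alpha=r^2|K|\,\|y\|_F^2$ and $\alpha'=\langle y,Ry\rangle$, we have
$$
\mathbb E\rho(Y)=\sqrt p\,\rho(y)\le(p^2\alpha)^{1/4},\qquad \mathbb E\langle y-Y,M(y-Y)\rangle=(p^{-1}-1)\alpha'.
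$$
Now $\varphi(y)\le\rho(Y)+\varphi(y-Y)$ and $M$ is a majorant. By Jensen's inequality,
$$
\varphi(y)\le(p^2\alpha)^{1/4}+\big((p^{-1}-1)\alpha'\big)^{1/4}.
$$
Take $p=\min\{1,(\alpha'/\alpha)^{1/3}\}$, or let $p\to0$ if $\alpha'=0$. This gives $\varphi(y)^4\le16(\alpha\alpha'^2)^{1/3}$.

Next use $\alpha'\le\|y\|_F\|Ry\|_F$ and the arithmetic–geometric mean inequality. For every $\lambda>0$,
$$
\varphi(y)^4\le16\big(\|y\|_F^4\,|K|\,\|rRy\|_F^2\big)^{1/3}\le16\big(\lambda\|y\|_F^2+\lambda^{-2}|K|\,\|rRy\|_F^2\big).\tag{7}
$$
Sampling columns gives the same bound with $kR'$ in place of $rR$.

*Step 3: choosing between rows and columns.* A row and a column meet in a single cell, so $\operatorname{tr}(RR')=\sum_{e\in K}M_{ee}^2$. Apply Lemma 3 on $\mathbb R^K$ to $rR$ and $kR'$. It gives complementary projections $F_K,F'_K$ for which
$$
N_K=F_K(rR)^2F_K+F'_K(kR')^2F'_K
$$
has trace at most $rk\sum_{e\in K}M_{ee}^2$. Extend these operators by zero outside $\mathbb R^K$.

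*Step 4: the new majorant.* The vector $Pz$ is the sum of at most $2h$ orthogonal pieces $F_KPz$ and $F'_KPz$. Apply (7) to the first kind and its column version to the second. Subadditivity and Hölder's inequality show that
$$
M^{\rm new}=16(2h)^3\,P\Big(\lambda I+\lambda^{-2}\sum_K|K|N_K\Big)P
$$
is a majorant. By (6),
$$
\operatorname{tr}M^{\rm new}\le128h^3\big(\lambda d+9\lambda^{-2}rk\,x^2\big).
$$
The choice $\lambda=x/(256h^3d)$ gives the required bound. ∎

We now prove the proposition. Since $1\le d$ and $k\le r^2$, taking $c$ small forces $r$ to exceed any given absolute constant.

Draw $S$ uniformly from $\mathcal G(r,b)$, and condition on its sets of nonzero rows and columns. We work on this $r\times k$ grid. Let $P$ project onto the span of the restrictions of the $\Omega_i$ to the grid.

Every entry of $\mathbb ES$ equals $1/r$. Each column of $S$ has covariance $\frac1r(I-\frac1r\mathbf 1\mathbf 1^\top)$. The columns are exchangeable and have a constant sum, so the covariance operator of $S$ is
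$$
\tfrac1r\big(I-\tfrac1r\mathbf 1\mathbf 1^\top\big)\otimes\tfrac k{k-1}\big(I-\tfrac1k\mathbf 1\mathbf 1^\top\big)\ \preceq\ \tfrac2rI .
$$
Put $z=S-\mathbb ES$. Lemma 5 gives $\mathbb E\varphi(z)^4\le Ch^9kd^2$, and $h\le C\log r$. By Markov's inequality and the assumption on $d$, with probability at least $0.9$,
$$
\varphi(z)\le\sqrt{rk}/400 .
$$

On this event, take $X,X'$ attaining $\varphi(z)$. The matrix $X+X'+\mathbb ES$ has the same features as $S$. It remains to factorize it with few terms.

Let $X''$ be $X'$ with its $g=\lfloor r/10\rfloor$ columns of largest $\ell_1$ norm set to zero. Each remaining column satisfies $\|X''_{\cdot j}\|_1^{1/2}\le\rho'(X')/(g+1)$. Therefore
$$
\|X''\|_1\le10\rho'(X')^2/r,\qquad \rho(X'')\le\sqrt{10}\,\rho'(X').
$$
Factorize $X+X''$ by rows, $X'-X''$ by columns, and $\mathbb ES$ as one rank-one term. The width is at most $r+g+1\le1.1r+1$. The penalty is at most
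$$
2(1+\sqrt{10})\varphi(z)+2\sqrt k\ \le\ \sqrt{rk}/20 .
$$
Now (3) and Lemma 2 give (2).

For the joint problem on a noise-free sequence, compare a minimizer with this factorization and $W_0$. The bound on its penalty increases by $\kappa\|W_0\|_1/\gamma\le\sqrt{rk}/20$, and Lemma 2 still gives (2). ∎

### B.2. Proof of Proposition 2

As before, a small $c$ forces $r$ to be large. Put $j=\lceil2(2d+1)/n\rceil\le1+6d/n$. Since $k\le n$, we have $d/n\le cr^{2/3}$, and so $j\le r/20$.

Every row of $S$ has at least $n/2$ zeros. Choose $2d+1$ of these zero cells within $j$ rows. The restriction of $\omega$ to them is a standard Gaussian $d\times(2d+1)$ matrix $G$. It is independent of $\omega(S)\sim N(0,kI_d)$.

Let $X$ be the matrix of least Frobenius norm on these cells with $\omega(X)=\omega(S)$. The inverse Wishart mean is $\mathbb E(GG^\top)^{-1}=I_d/d$, so $\mathbb E\|X\|_F^2=k$. With probability at least $0.9$ we have $\|X\|_F^2\le10k$. In that case
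$$
(2\rho(X))^4\le160\,j^2(2d+1)k\le Ck\,(d+d^3/n^2)\le10^{-4}r^2k^2 .
$$
If $w\ge j$, then (3) bounds the penalty of every minimizer by $\sqrt{rk}/10$. If $w<j$, then $2w/r\le0.1$. Lemma 2 gives (2) in both cases. ∎

### B.3. Proof of Proposition 3

We use an arrowhead matrix, the classical example of fill-in (George and Liu, 1981). The nonzero entries of $S_\varepsilon$ are
$$
S_{11}=4,\qquad S_{ii}=1\ \text{ and }\ S_{i1}=\varepsilon\quad(2\le i\le r),\qquad S_{1j}=\varepsilon\quad(2\le j\le n).
$$
For small $\varepsilon>0$ it has rank $r$, and factorizing it by rows proves part 1.

Call a factorization of $S_\varepsilon$ *cheapest* if it minimizes the penalty at its width. We show that all cheapest factorizations are dense when $\varepsilon$ is small.

*Step 1: reduction to a fixed width.* A cheapest factorization is balanced, meaning that $\|u_i\|_1=\|v_i\|_1$ for all $i$. Its nonzero terms are also linearly independent. Otherwise, take a relation $\sum_ic_iu_iv_i^\top=0$ and multiply $u_i$ and $v_i$ by $\sqrt{1+tc_i}$. This preserves the product, and the penalty is strictly concave in $t$ near $0$, contradicting minimality.

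So there are at most $n^2$ nonzero terms, and it suffices to treat each of the finitely many widths $r\le w\le n^2$. Fix $w$, and take cheapest factorizations along any sequence $\varepsilon\to0$. Constants in $O(\cdot)$ may depend on $n$.

*Step 2: the limit.* Eliminating the first node gives a factorization with
$$
u_1=2e_1+\tfrac\varepsilon2\sum_{i=2}^re_i,\qquad v_1=2e_1+\tfrac\varepsilon2\sum_{j=2}^ne_j,
$$
and with $u_i=e_i$, $v_i=e_i-\frac{\varepsilon^2}4\sum_{j=2}^ne_j$ for $2\le i\le r$. A cheapest factorization therefore satisfies
$$
\operatorname{pen}(U,V)\le2(r+1)+\tfrac\varepsilon2(n+r-2)+O(\varepsilon^2).\tag{8}
$$

Pass to a subsequence converging to a balanced factorization $(U_0,V_0)$ of $S_0$. The $\ell_1$ norms $s_i$ of the columns of $U_0$ satisfy $\sum_is_i\le r+1$. By Lemma 1, $r=\psi(S_0)\le\sum_i\min\{s_i,1\}$. Thus $\sum_i(s_i-1)_+\le1$, and every $s_i\le2$. It follows that
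$$
r+3=\|S_0\|_1\le\sum_is_i^2\le\sum_is_i+2\sum_i(s_i-1)_+\le r+3 .
$$
Equality holds throughout. So one $s_i$ equals $2$, exactly $r-1$ equal $1$, and the rest vanish. There is also no cancellation between the terms, so each nonzero term is a single diagonal entry. After permuting columns and changing signs,
$$
U_0=V_0=(2e_1,e_2,\dots,e_r,0,\dots,0).
$$

*Step 3: first order.* Put $D=U-U_0$, $D'=V-V_0$ and $\delta=\|D\|_1+\|D'\|_1\to0$. Let $\mu$ be the part of $\delta$ coming from entries other than $D_{ii},D'_{ii}$ with $i\le r$.

For $i\le r$, the diagonal of $UV^\top=S_\varepsilon$ gives $D_{ii}+D'_{ii}=O(\delta^2)$. Balance gives $|D_{ii}-D'_{ii}|\le\mu$. Hence $\delta=O(\mu)$, and $\operatorname{pen}(U,V)=2(r+1)+\mu+O(\delta^2)$. Comparing with (8), we get $\delta=O(\varepsilon)$ and
$$
\mu\le\tfrac\varepsilon2(n+r-2)+O(\varepsilon^2).\tag{9}
$$
For $2\le i\le r$ and $2\le j\le n$, the first column and first row of $S_\varepsilon$ give
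$$
2U_{i1}+V_{1i}=\varepsilon+O(\varepsilon^2),\qquad 2V_{j1}+\mathbf 1_{j\le r}U_{1j}=\varepsilon+O(\varepsilon^2).\tag{10}
$$
Let $\mu_1=\sum_{i=2}^r|U_{i1}|+\sum_{j=2}^n|V_{j1}|$ and $\mu_2=\mu-\mu_1$. Summing (10) gives
$$
\mu_1+\tfrac12\mu_2\ge\tfrac\varepsilon2(n+r-2)-O(\varepsilon^2).
$$
With (9), this implies $\mu_2=O(\varepsilon^2)$. Then (10) shows that $U_{i1}$ and $V_{j1}$ both equal $\varepsilon/2+O(\varepsilon^2)$.

*Step 4: fill-in.* For $2\le i\le r$ and $2\le j\le n$ with $j\ne i$, entry $(i,j)$ of $UV^\top=S_\varepsilon$ now reads
$$
0=\varepsilon^2/4+U_{ii}V_{ji}+\mathbf 1_{j\le r}U_{ij}V_{jj}+O(\varepsilon^3).
$$
For small $\varepsilon$, either $V_{ji}\ne0$, or $j\le r$ and $U_{ij}\ne0$.

Let $U_1,V_1$ consist of the first $r$ columns of $U,V$. They have rank $r$, and together they have at least $(r-1)(n-2)$ nonzero entries. The sequence was arbitrary and there are finitely many widths. So one sufficiently small $\varepsilon$ gives this conclusion, up to the order of the columns, for every cheapest factorization. Put $S=S_\varepsilon$.

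*Step 5: non-uniqueness.* Suppose that a minimizer has $UV^\top=S$. The loss depends on $(U,V)$ only through their product, so this factorization is cheapest. One of $U_1,V_1$, say $U_1$, has more than $d$ nonzero entries. There is then a nonzero $N$, supported on those entries, with $\omega(NV_1^\top)=0$.

Replace $U_1$ by $U_1+tN$. The loss is unchanged, and for small $|t|$ the penalty is affine in $t$. By minimality it is constant. Thus $S+tNV_1^\top$ is also an output. For $t\neq0$ it differs from $S$, because $V_1$ has rank $r$. ∎

### B.4. Proof of Proposition 4

We first show that a competitor differs from $S$ by a matrix of small rank plus a matrix of small $\ell_1$ norm. Both bounds are proportional to the same measure of the error.

**Lemma 6 (Stability).** *Let $S\in\mathcal G(m,b)$, and let $X=UV^\top$ with $\operatorname{pen}(U,V)\le2m\sqrt b$. Put*
$$
\Delta=\sum_{t\le m}\min\{\sigma_t(X-S)/\sqrt b,\ 1\}.
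$$
*For every $\theta\ge2$ we can write $X-S=L+E$ with $\operatorname{rank}L\le2\Delta/\theta$ and $\|E\|_1\le18\,b\,\theta\Delta$.*

*Proof.* By (4), $\psi((X-S)^Z)\le\Delta$ for every signing $Z$. In particular, $\psi(\bar X)\ge m-\Delta$. With (5), this gives
$$
\sum_ia_i\le m,\qquad \sum_i(a_i-1)_+\le\Delta .
$$
Let $L$ be the sum of the terms with $a_i>\theta$. There are at most $\Delta/(\theta-1)\le2\Delta/\theta\le\Delta$ of them. Put $Y=X-L$ and $E=Y-S$. Since $a^2\le a+\theta(a-1)_+$ for $0\le a\le\theta$,
$$
\|Y\|_1\le b(m+\theta\Delta),\qquad \psi(E^Z)\le2\Delta\quad\text{for every signing }Z.\tag{11}
$$

We next show that $Y$ is concentrated on the edges of $S$. We have $\bar Y=I_m+\bar E$. By (4) and (11), $\|\bar Y\|_*\le m+\theta\Delta$ and $\psi(\bar Y)\ge m-2\Delta$. Hence
$$
\sum_t(\sigma_t(\bar Y)-1)_+\le(\theta+2)\Delta .
$$
At most $2\Delta$ singular values of $\bar E$ exceed $1$. Each of them satisfies
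$$
\sigma_t(\bar E)-1\le\sigma_t(\bar Y)\le1+(\sigma_t(\bar Y)-1)_+ .
$$
Therefore $\|\bar E\|_*\le2\Delta+2\Delta+(\theta+2)\Delta\le4\theta\Delta$, and
$$
\langle S,Y\rangle=b\operatorname{tr}\bar Y\ge b(m-4\theta\Delta).
$$
Let $Y^+$ keep only the positive entries of $Y$ that lie on edges of $S$. Then
$$
\|Y-Y^+\|_1\le\|Y\|_1-\langle S,Y\rangle\le5b\theta\Delta.\tag{12}
$$

Finally, choose $Z$ to match the signs of $Y^+-S$. The matrix $(Y^+-S)^Z$ is diagonal, with entries $\eta_i=\|(Y^+-S)_{i\cdot}\|_1/b$. By (11), (12) and Lemma 1,
$$
\sum_i\min\{\eta_i,1\}\le2\Delta+5\theta\Delta\le6\theta\Delta .
$$
The positive part of row $i$ of $S-Y^+$ has $\ell_1$ norm at most $b\min\{\eta_i,1\}$. Hence
$$
\|Y^+-S\|_1=\|Y^+\|_1-mb+2\|(S-Y^+)_+\|_1\le13\,b\,\theta\Delta .
$$
Adding (12) proves the lemma. ∎

The second ingredient bounds the singular values of any matrix whose sketch has small rank. Its proof uses Maurey's empirical method (Pisier, 1981).

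**Lemma 7 (Sketch).** *Let $c_0=2^{-13}$ and $q\ge C\log n$. With probability at least $1-e^{-cq}$, the following holds for all $E\in\mathbb R^{n\times n}$ and $1\le t\le n$. If $\operatorname{rank}(B_1^\top EB_2)\le c_0\min\{t,q\}$, then*
$$
\sigma_{2t-1}(E)\le C\|E\|_1\sqrt{\log n}\,\Big(\frac1{t\sqrt q}+\frac1{q\sqrt t}\Big).
$$

*Proof.* Put $t'=\min\{t,q\}$, $t_1=\lceil t'/64\rceil$ and $t_2=\lceil t_1/64\rceil$.

Fix a matrix $D$. Apply Lemma 4 to $\sqrt q\,B_1^\top$ restricted to the span of the top $t$ left singular vectors of $D$. This gives $\sigma_{t_1}(B_1^\top D)\ge\frac14\sqrt{t/t'}\,\sigma_t(D)$. Conditionally on $B_1$, apply it again to $\sqrt q\,B_2^\top$ and the top $t_1$ right singular vectors of $B_1^\top D$. We obtain
$$
\sigma_{t_2}(B_1^\top DB_2)\ge\tfrac1{16}\sqrt{t/t'}\,\sigma_t(D),\tag{13}
$$
except with probability $2e^{-t'q/2048}$.

Let $s=\lceil c_1t'q/\log n\rceil$, where $c_1$ is a small absolute constant. There are at most $(2n^2)^s$ averages of $s$ matrices of the form $\pm e_ie_j^\top$. By a union bound, with probability at least $1-e^{-cq}$, (13) holds for all $t$ and all these averages, and every row of $B_1$ and $B_2$ has Euclidean norm at most $2$. We work on this event.

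By homogeneity, assume that $\|E\|_1=1$. Sample $s$ cells independently with probabilities $|E_{ij}|$, and average the matrices $\operatorname{sign}(E_{ij})e_ie_j^\top$. The average has mean $E$, and a variance computation shows that some realization $D$ satisfies
$$
\|E-D\|_F^2+\|B_1^\top(E-D)B_2\|_F^2\le17/s .
$$
The rank of $B_1^\top EB_2$ is at most $t_2/2$. By the Eckart–Young theorem and (13),
$$
\frac{17}s\ \ge\ \frac{t_2}2\,\sigma_{t_2}(B_1^\top DB_2)^2\ \ge\ c\,t\,\sigma_t(D)^2 .
$$
Also $\sigma_t(E-D)^2\le17/(st)$. Weyl's inequality gives $\sigma_{2t-1}(E)\le C/\sqrt{st}$, which implies the claim. ∎

We now prove the proposition, on the event of Lemma 7. Factorizing $S$ by rows has width $m$ and penalty $2m\sqrt b$. By (3), Lemma 6 applies to any output $X$ at $\gamma=0$.

Put $q_0=r^{3/4}b^{1/4}$, so that $q_0\le\min\{r,q\}$, and take $\theta=24r/(c_0q_0)$. Since $\Delta\le r$, the rank $j$ of $L$ satisfies
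$$
j\le2\Delta/\theta\le\min\{c_0q,\ c_0\Delta/12\}.
$$
The features of $X$ and $S$ agree, so $B_1^\top EB_2=-B_1^\top LB_2$ has rank at most $j$. Lemma 7 therefore applies to every $t\ge j/c_0$.

By Weyl's inequality, $\sigma_{t+j}(X-S)\le\sigma_t(E)$. Using $\|E\|_1\le18b\theta\Delta$, we get
$$
\begin{aligned}
\Delta&\le j+2\sum_{t\le r}\min\{\sigma_{2t-1}(E)/\sqrt b,\ 1\}\\
&\le\frac{3j}{c_0}+C\,\theta\sqrt b\,\Delta\sqrt{\log n}\,\Big(\frac{\log n}{\sqrt q}+\frac{\sqrt r}q\Big).
\end{aligned}
$$
Both $1/\sqrt q$ and $\sqrt r/q$ are at most $\sqrt{q_0/q}\cdot\sqrt r/q_0$. Moreover, $\theta\sqrt{br}/q_0=24/c_0$. Hence
$$
\Delta\le\Big(\frac14+C(\log n)^{3/2}\sqrt{q_0/q}\Big)\Delta\le\frac\Delta2,
$$
provided that the constant in the definition of $q$ is large enough. So $\Delta=0$, and $X=S$. ∎
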